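# Global identification of dynamic panels with interactive effects from short overlapping spells

Claude

*Autonomous unpublished manuscript*

**Abstract.** How long must each unit be followed before the autoregressive coefficient of a panel with $r$ interactive effects can be recovered from second moments? We take $r$ as known and the errors as serially uncorrelated with period-specific variances. Cohorts drawn from one population are observed over arbitrary spells of consecutive periods. We show that a counting rule on the spells is necessary and sufficient for global identification of the coefficient at every value of the non-factor parameters and almost every factor path. In a rotating panel with one new cohort per period, $r+2$ waves per unit are necessary. They are sufficient exactly when the survey covers at least $2r+3$ periods, although no single cohort then identifies the coefficient. These two numbers are unchanged when cohorts differ in their loading covariances and initial conditions, provided the differences are predetermined and each cohort's first observation is correlated with its loadings.

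## 1 Introduction

We study the model
$$y_{it}=\alpha y_{it-1}+\delta_t+\lambda_i'f_t+\varepsilon_{it},\qquad t=1,\dots,T, \tag{1}$$
in which $f_t$ and $\lambda_i$ are unobserved $r$-vectors of factors and loadings, $\delta_t$ is a time effect, and $\varepsilon_{it}$ is a serially uncorrelated error with variance $d_t$. Only the outcome is recorded. There are many units, while $T$ is fixed and $r$ is known. Identification will always mean identification from the first two moments.

Bai and Mones (2025) proved that $\alpha$ is globally identified for almost all factor paths when $T\ge 2r+2$. In their theorem $T$ has two meanings: it is the length of the survey, and it is the time for which each unit is followed. The second meaning matters to their proof, whose minors involve the covariance between outcomes $2r+1$ periods apart.

Many surveys separate the two lengths. A rotating panel may run for decades and still replace each household after four or five interviews. It then reveals only a narrow band around the diagonal of the covariance matrix. We ask which of the two lengths identification requires.

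We first answer this for cohorts that are drawn from one population and observed over arbitrary spells without gaps. Within a set of periods, count the observed autocovariances of order at least $r$, and subtract the number of periods. Let $\nu$ be the largest value obtained over all sets. Theorem 1 shows that $\nu$ decides the matter:

- If $\nu\ge2$, then $\alpha$ is globally identified for almost all factor paths, whatever the other parameters.
- If $\nu=1$, the identified set is finite for almost all paths, but it has more than one point on an open set of parameters.
- If $\nu=0$, the identified set contains an interval for almost all paths.

For a rotating panel with one entering cohort per period, it follows that $r+2$ waves are necessary, and that they suffice once the survey has run for $2r+3$ periods. A four-wave rotation thus accommodates two factors after seven periods, whereas a single four-wave cohort accommodates one. We also obtain the exact trade-off between waves and survey length.

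Cohorts need not be alike. Theorem 3 shows that $r+2$ waves and $2r+3$ periods still suffice when each cohort has its own loading covariance and initial condition. These may depend arbitrarily on the factors realized up to entry, as long as the first observation is correlated with the loadings.

The work on model (1) closest to ours concerns balanced panels. Bai (2024) treats local identification, and Hayakawa, Pesaran and Smith (2023) study a transformed likelihood. Bai and Mones (2026) extend the argument by minors to ARMA$(1,q)$ dynamics with $T\ge2r+2q+3$. Hayakawa and Yamagata (2026) allow endogenous regressors and obtain local identification, with global results in special cases. The static theory goes back to Ledermann (1937), Anderson and Rubin (1956), Shapiro (1985), and Bekker and ten Berge (1997).

Overlapping blocks have been studied in static settings. Bishop and Yu (2014) complete a noiseless low-rank matrix from them, and Vinci (2024) uses them for factor analysis. Lei and Ross (2023) identify the factors within each cohort of a short panel and then align the cohorts. In our leading case that first step is unavailable, because a cohort taken alone does not identify $\alpha$ even locally. We know of no earlier global identification result for (1) in that case.

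We borrow several tools. Removing the dynamics implied by a candidate coefficient and imposing a rank condition is the approach of Bai and Mones (2025), following Anderson and Rubin. Adding vectors one at a time under inner-product constraints recalls Lovász, Saks and Schrijver (1989). Our negative results use stress matrices, as in Connelly (2005) and Singer and Cucuringu (2010), and the link between matchings and generic determinants in Edmonds (1967).

Section 2 sets up the problem and Section 3 proves the counting rule. Section 4 allows cohorts to differ, and Section 5 concludes.

## 2 Framework

### 2.1 The model in matrix notation

As in Bai (2024), we replace the equation for $t=1$ by the projection of $y_{i1}$ on $(1,\lambda_i')$, keeping the names $\delta_1$, $f_1$ and $\varepsilon_{i1}$. Let $F=(f_1,\dots,f_T)'$, $\Psi=\operatorname{Var}(\lambda_i)$ and $D=\operatorname{diag}(d_1,\dots,d_T)$. Let $B_a$ have ones on the diagonal, $-a$ on the first subdiagonal and zeros elsewhere, and put $\Gamma_a=B_a^{-1}$. The outcome vector has covariance
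$$\Sigma=\Gamma_\alpha(F\Psi F'+D)\Gamma_\alpha'=K(\alpha,v)+GG', \tag{2}$$
where $G=\Gamma_\alpha F\Psi^{1/2}$ has rows $g_t'$, and $K$ is the symmetric matrix given by
$$K(a,v)_{st}=a^{t-s}v_s\quad(s\le t).$$
Here $v_1=d_1$ and $v_t=\alpha^2v_{t-1}+d_t$. For a given coefficient, this recursion is a bijection between $D$ and $v$.

We write $[s,t]=\{s,\dots,t\}$. For a set of periods $J$, $K_J$ is a principal submatrix and $G_J$ is a set of rows. If $J$ is an interval, $K(a,v)_J$ again has the form $K(a,\cdot)$. The $j$th coordinate vector is $e_j$.

### 2.2 Global identification from spells

Each cohort is observed over an interval of periods, its *spell*. An interval is *observed* if it lies within some spell. The data reveal $\Sigma_J$ for every observed interval $J$. They also reveal the means, but the time effects can match these for any coefficient.

An *alternative* is a tuple $(a,\tilde D,\tilde\Psi,\tilde F)$, with $\tilde D$ diagonal and positive definite, $\tilde\Psi$ positive definite, and $\tilde F$ any $T\times r$ matrix, such that
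$$K_J+G_JG_J'=\tilde K_J+\tilde G_J\tilde G_J'\quad\text{for every observed interval }J. \tag{3}$$
Here $K=K(\alpha,v)$, and $\tilde K=K(a,\tilde v)$ and $\tilde G$ are formed from the tuple as in (2). The alternatives are exactly the maximizers of the population Gaussian quasi-likelihood, summed over cohorts.

The *identified set* $\mathcal A$ consists of the coefficients $a$ of all alternatives. We call $\alpha$ *globally identified* if $\mathcal A=\{\alpha\}$.

### 2.3 Assumptions, definitions, and useful results

**Assumption A1.** The number $r\ge1$ is known, $T>r$, and $\Psi$ is positive definite.

**Assumption A2.** Each $\varepsilon_{it}$ has mean zero and variance $d_t>0$, and is uncorrelated with $\lambda_i$ and with the unit's earlier outcomes.

**Assumption A3.** The spells are intervals that cover $[1,T]$. Every cohort is a large random sample from the same population.

**Assumption A4.** The distribution of $F$ is absolutely continuous on $\mathbb R^{T\times r}$.

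Moments are conditional on $F$, and A4 only supplies a language for null sets. "Almost surely" means: for every fixed $(\alpha,D,\Psi)$ and Lebesgue-almost every $F$, or equivalently almost every $G$.

**Remark 1.** Bai and Mones normalize the first $r$ rows of $F$ and let the others vary, which is a slightly finer notion of genericity. We impose no normalization, either on the truth or on the alternatives.

**Definition 1.** An interval is *long* if it contains at least $r+1$ periods. For $U\subseteq[1,T]$, let $L(U)$ be the number of long observed intervals contained in $U$. Set
$$\nu=\max_{U\subseteq[1,T]}\{L(U)-|U|\}.$$

A long observed interval $[s,t]$ corresponds to an observed autocovariance $\Sigma_{st}$ of order at least $r$. The empty set shows that $\nu\ge0$.

A set is *semialgebraic* if it is a finite union of sets defined by polynomial equations and inequalities. A bound by a negative dimension will mean that the set is empty.

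**Lemma 1** (van den Dries, 1998, Chapter 4). *Let $\mathcal S\subseteq\mathbb R^p\times\mathbb R^q$ be semialgebraic, with fibers $\mathcal S_x$. For $k\ge0$, the set $P_k=\{x:\dim\mathcal S_x=k\}$ is semialgebraic, and the part of $\mathcal S$ above it has dimension $\dim P_k+k$. A semialgebraic subset of $\mathbb R^p$ is null if its dimension is below $p$, and finite if its dimension is zero.*

In particular, $\dim\mathcal S_x\le\dim\mathcal S-p$ for almost every $x$. We also use the fact that the zero set of a nonzero polynomial on $\mathbb R^p$ has dimension below $p$.

**Lemma 2** (Hall, 1935). *A finite family of sets has distinct representatives if and only if no set $V$ contains more than $|V|$ members of the family.*

## 3 Global identification

### 3.1 Overview of the proof

Subtracting a candidate $\tilde K$ from $\Sigma$ must leave blocks that are positive semidefinite and of rank at most $r$. We follow this requirement through time. Each new period gives the candidate one new variance and imposes linear equations on the new row of $G$. The main work is to show that these equations are linearly independent whenever $a\ne\alpha$. A dimension count then gives the positive part of the following theorem.

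**Theorem 1.** *Suppose that A1–A4 hold.*

1. *If $\nu\ge2$, then $\alpha$ is almost surely globally identified.*
2. *If $\nu=1$, then $\mathcal A$ is almost surely finite, but it has at least two elements on a nonempty open set of parameters $(\alpha,D,\Psi,F)$.*
3. *If $\nu=0$, then $\mathcal A$ almost surely contains a neighborhood of $\alpha$.*

*Hence $\alpha$ is almost surely globally identified if and only if $\nu\ge2$.*

With enough overlap, the other parameters are identified as well.

**Theorem 2.** *Suppose that A1–A4 hold, that $\nu\ge2$, and that every interval of $r+2$ periods is observed. Then almost surely every alternative satisfies $a=\alpha$, $\tilde D=D$ and $\tilde F\tilde\Psi\tilde F'=F\Psi F'$.*

**Corollary 1.** *Under A1–A4, let the spells be $[c,c+w-1]$ for $c=1,\dots,T-w+1$, and put $k=w-r$. Then $\alpha$ is almost surely globally identified if and only if*
$$k\ge2\quad\text{and}\quad (k-1)T\ge kr+\binom k2+2. \tag{4}$$
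*In that case so are $D$ and $F\Psi F'$. For $w=r+2$, condition (4) is $T\ge2r+3$.*

*Proof.* If $k\le1$, at most one long observed interval starts at each period, so $\nu=0$. Let $k\ge2$. If $\nu>0$, a maximizing set contains a long interval. Adding the periods adjacent to that interval one at a time never lowers $L(U)-|U|$, since each added period creates a new observed interval of $r+1$ periods. Hence $\nu=\max\{0,L([1,T])-T\}$. Finally,
$$L([1,T])=\sum_{l=r}^{w-1}(T-l)=kT-kr-\binom k2 .$$
Apply Theorems 1 and 2. ∎

Balanced panels are the special case $w=T$, where (4) says that the moments outnumber the parameters.

**Remark 2.** For general spells, the usual comparison of moments with parameters gives the wrong answer. Take $r=3$ and the spells $[1,6]$, $[6,11]$ and $[11,16]$. There are 61 observed second moments and 62 parameters after removing rotations. Each cohort alone has $\nu=0$. Together they have $L([1,16])=18$, so $\alpha$ is almost surely globally identified.

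### 3.2 Intermediate results

A vector $z$ with $z'G_I=0$ defines a combination of outcomes that is free of the factors. The first proposition says that the truth and a false coefficient cannot share such a combination before the last period of a spell. Its proof is in Appendix A.

**Proposition 1.** *Fix $(\alpha,D)$. For almost every $G$, the following holds for every alternative with $a\ne\alpha$ and every observed interval $[s,t]$. With $I=[s,t-1]$, no nonzero $z$ satisfies both $z'G_I=0$ and $z'\tilde G_I=0$.*

Now fix $(\alpha,D)$ and a set of periods $U$, and regard $G_U$ as variable. For an interval $J\subseteq U$, put
$$X_J=K_J+G_JG_J'-K(a,\tilde v)_J .$$
Let $\mathcal Y$ be the semialgebraic set of triples $(a,\tilde v_U,G_U)$ such that, for every observed interval $J=[s,t]\subseteq U$:

- (a) $X_J$ is positive semidefinite and has rank at most $r$;
- (b) $\ker X_I\cap\ker G_I'=\{0\}$, where $I=[s,t-1]$.

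**Proposition 2.** *For each $a$, the corresponding slice of $\mathcal Y$ has dimension at most $r|U|-\{L(U)-|U|\}$.*

*Proof.* Choose the pairs $(g_t,\tilde v_t)$ in increasing order of $t\in U$. Let $J$ be the longest observed interval in $U$ that ends at $t$, and let $I=J\setminus\{t\}$. The number of long observed intervals in $U$ that end at $t$ is $\ell_t=\max\{0,|I|-r+1\}$.

The earlier choices determine $X_I$. Let $\rho\le r$ be its rank. They also determine $\tilde K_{st}=a^{t-s}\tilde v_s$ for $s\in I$. Since $X_J$ is positive semidefinite, its off-diagonal column $X_{I,t}$ is orthogonal to $\ker X_I$. That is,
$$z'G_I\,g_t=z'(\tilde K-K)_{I,t}\qquad\text{for all }z\in\ker X_I .$$
By (b), these are $|I|-\rho$ independent affine equations in $g_t$.

If $\rho<r$, then $|I|-\rho\ge\ell_t$. If $\rho=r$, then $|I|-\rho=\ell_t-1$. In this second case the rank cannot increase, so $X_{tt}=X_{t,I}X_I^{+}X_{I,t}$, where $X_I^+$ is the Moore–Penrose inverse. This determines $\tilde v_t$ from $g_t$.

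In both cases $(g_t,\tilde v_t)$ lies in a set of dimension at most $r+1-\ell_t$. By Lemma 1, the slice has dimension at most $\sum_{t\in U}(r+1-\ell_t)=(r+1)|U|-L(U)$. ∎

For the negative results, let $m(a,v,G)$ be the vector of distinct observed entries of $K(a,v)+GG'$. Let $\mathbf 1$ be the vector of ones. The next proposition is also proved in Appendix A.

**Proposition 3.**

1. *If $\nu=0$, then for every $a$ and almost every $G$, the derivative of $m$ with respect to $(v,G)$ has full row rank, for all $v$.*
2. *If $\nu=1$, there are $b\in(0,1)$ and a $T\times(r-1)$ matrix $G_0$ with the following property. With $x=(b,b^2,\dots,b^T)'$, the derivative of $m$ with respect to $(a,v,G)$ has full row rank at $(b,\,x,\,[\mathbf 1-x,G_0])$.*

### 3.3 Proof of Theorem 1

*Proof.* Suppose that $\nu\ge1$, and let $U$ attain the maximum in Definition 1. For an alternative, (3) gives $X_J=\tilde G_J\tilde G_J'$, so (a) holds. By Proposition 1, for almost every $G$, (b) also holds for every alternative with $a\ne\alpha$. Every such alternative therefore gives a point of $\mathcal Y$.

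Proposition 2 yields $\dim\mathcal Y\le r|U|+1-\nu$. By Lemma 1, the fiber of $\mathcal Y$ over almost every $G_U$ has dimension at most $1-\nu$. It is empty if $\nu\ge2$ and finite if $\nu=1$. This proves part 1 and the first half of part 2.

For the second half, take $b$, $x$ and $G_0$ from Proposition 3. For $s\le t$,
$$(1-b^s)+b^sb^t=b^t+(1-b^s)(1-b^t).$$
In matrix form, this says that
$$m\big(1,\ \mathbf 1-x,\ [x,G_0]\big)=m\big(b,\ x,\ [\mathbf 1-x,G_0]\big). \tag{5}$$
Both points have positive error variances. On the left, $d_t=b^{t-1}(1-b)$. On the right, $\tilde d_1=b$ and $\tilde d_t=b^t(1-b)$ for $t\ge2$.

The map $m$ is a submersion at the right-hand point. It therefore sends any small neighborhood of that point onto a neighborhood of the common value in (5). By continuity, every parameter sufficiently close to the left-hand point has an alternative whose coefficient is close to $b<1$. This proves part 2.

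If $\nu=0$, Proposition 3 and the implicit function theorem apply at almost every $G$. For each $a$ near $\alpha$ they give $(\tilde v,\tilde G)$ near $(v,G)$ with the same observed moments. The variances $\tilde d_t$ remain positive, and we may take $\tilde\Psi=I_r$ and $\tilde F=B_a\tilde G$. This proves part 3. ∎

*The case of one factor.* Let $r=1$ and $w=3$. Write $u_t=y_t-ay_{t-1}$, and suppose that the denominators below are nonzero. The cohort observed at $t-1$, $t$ and $t+1$ gives
$$q_t(a):=\frac{\operatorname{Cov}(y_{t-1},u_{t+1})}{\operatorname{Cov}(y_{t-1},u_t)}=\frac{\tilde f_{t+1}}{\tilde f_t},$$
and hence
$$\tilde d_t=\operatorname{Var}(u_t)-\frac{\operatorname{Cov}(u_t,u_{t+1})}{q_t(a)},\qquad \tilde d_{t+1}=\operatorname{Var}(u_{t+1})-q_t(a)\operatorname{Cov}(u_t,u_{t+1}).$$
One cohort absorbs a small change in $a$ into these two variances. Two successive cohorts both determine $\tilde d_{t+1}$, which gives one equation in $a$. That equation can have a false admissible root. A third cohort gives a second equation, and almost surely $\alpha$ is their only common admissible root.

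### 3.4 Global identification of $F\Psi F'$ and $D$

*Proof of Theorem 2.* By Theorem 1 we may take $a=\alpha$. For an interval $J=[s,t]$, use $B_\alpha$ of the matching size and put
$$F^J=B_\alpha G_J,\qquad D^J=B_\alpha K_JB_\alpha'=\operatorname{diag}(v_s,d_{s+1},\dots,d_t).$$
Define $\tilde F^J$ and $\tilde D^J$ in the same way. For almost every $G$, any $r$ rows of $G$, or of any $F^J$, are independent. For observed $J$, equation (3) becomes
$$\tilde F^J\tilde F^{J\prime}=F^JF^{J\prime}+D^J-\tilde D^J. \tag{6}$$

If $D^J$ and $\tilde D^J$ agree in $r$ diagonal positions, they are equal. Indeed, the corresponding $r\times r$ block of (6) is then nonsingular and equals that of $F^JF^{J\prime}$. Both matrices have rank at most $r$ and the same off-diagonal entries. Their remaining diagonal entries are thus given by the same Schur complement formula.

Apply Proposition 2 with a maximizing $U$ and $a=\alpha$. For almost every $G$, no alternative gives a point of this slice of $\mathcal Y$. So (b) fails for some observed $J$, and some nonzero $z$ satisfies $z'G_J=z'\tilde G_J=0$, with last entry zero. Such a $z$ has at least $r+1$ nonzero entries, so $|J|\ge r+2$.

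The vector $\zeta=\Gamma_\alpha'z$ annihilates both $F^J$ and $\tilde F^J$. It therefore has at least $r+1$ nonzero entries, and (6) gives $(D^J-\tilde D^J)\zeta=0$. Hence $D^J=\tilde D^J$.

This equality passes from an interval of $r+2$ periods to its shift by one period in either direction, because the two intervals share $r$ of the variances $d_t$. It therefore holds on all such intervals, and $\tilde D=D$.

Now $\tilde G_J=G_JQ_J$ on each of these intervals, with $Q_J$ orthogonal. Adjacent intervals share $r$ independent rows, so the $Q_J$ coincide. Thus $\tilde G\tilde G'=GG'$, which gives $\tilde F\tilde\Psi\tilde F'=F\Psi F'$. ∎

## 4 Cohort effects

Assumption A3 fails if the population changes over time, or if entry depends on the loadings or on past outcomes. We now give each cohort its own loading covariance and initial condition.

**Assumption B1.** The number $r\ge1$ is known. Cohort $c=1,\dots,n$ is observed over $[c,c+r+1]$, so $T=n+r+1$.

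**Assumption B2.** In cohort $c$, model (1) and A2 hold for $c<t\le c+r+1$, with $\alpha$, $f_t$ and $d_t$ common to all cohorts. The time effects and the positive definite loading covariance $\Psi_c$ may depend on $c$. The projection of $y_{ic}$ on $(1,\lambda_i')$ has slope $f_c^*$ and residual variance $d_c^*>0$.

**Assumption B3.** The vector $(f_2,\dots,f_T)$ is absolutely continuous. The triple $(\Psi_c,f_c^*,d_c^*)$ is a Borel function of $(f_2,\dots,f_c)$, constant for $c=1$, and $f_c^*\ne0$ almost surely.

An alternative is now any choice of these parameters, with each $\tilde\Psi_c$ positive definite, that reproduces every cohort's covariance matrix. Its factors are unrestricted.

**Theorem 3.** *Under B1–B3, if $T\ge2r+3$, then $\alpha$ is almost surely globally identified.*

The model of Section 3 is a special case, once we condition on $f_1\neq0$. By Corollary 1, neither the $r+2$ waves nor the $2r+3$ periods can be reduced.

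*Proof.* For $t=2,\dots,T$, put $c=c(t)=\max\{1,t-r-1\}$ and $I=[c,t-1]$. At step $t$, all covariances are taken in cohort $c$. Fix $a\ne\alpha$ and write $u_s=y_s-ay_{s-1}$.

*Step 1: a new factor moves the new covariances freely.* Let $P_t=\operatorname{Cov}(y_I,\lambda)$ and $b_t=\operatorname{Cov}(y_I,y_{t-1})$. Both depend only on $f_2,\dots,f_{t-1}$, and
$$\pi_t:=\operatorname{Cov}(y_I,u_t)=(\alpha-a)b_t+P_tf_t .$$
We have $P_t=\Gamma_\alpha\Phi\Psi_c$, where $\Phi$ has rows $f_c^{*\prime},f_{c+1}',\dots,f_{t-1}'$. By B3, the first $\min\{|I|,r\}$ rows of $\Phi$ are almost surely independent. So $P_t$ has full row rank for $t\le r+1$.

For $t\ge r+2$ we have $|I|=r+1$, and
$$\det[P_t,b_t]=\det\Psi_c\cdot\det\big[\Phi,\ \operatorname{diag}(d_c^*,d_{c+1},\dots,d_{t-1})\Gamma_\alpha'e_{r+1}\big].$$
The last determinant also appears in Bai and Mones (2025, proof of Proposition 6). At $f_{t-1}=0$ it equals $d_{t-1}$ times the determinant of the first $r$ rows of $\Phi$. It is therefore almost surely nonzero.

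As $f_t$ varies, $\pi_t$ thus sweeps out either all of $\mathbb R^{I}$ or, bijectively, an affine hyperplane that misses the origin. In both cases:

(∗) If $W\subseteq\mathbb R^I$ is a linear subspace of codimension $k$, then $\{f_t:\pi_t\in W\}$ has dimension at most $r-k$.

*Step 2: restrictions on an alternative.* For $c<s<t$, define
$$\pi_s=\operatorname{Cov}(y_I,u_s)-\tilde d_s\,\big(a^{l-s}\big)_{l\in I},$$
where the entries of the last vector with $l<s$ are set to zero. Let $\tilde P_t$ be the alternative's version of $P_t$. An alternative satisfies $\pi_s=\tilde P_t\tilde f_s$ for $c<s\le t$. It also satisfies
$$\Omega:=\operatorname{Var}(u_{[c+1,t]})-\operatorname{diag}(\tilde d_{c+1},\dots,\tilde d_t)=\tilde F_{[c+1,t]}\tilde\Psi_c\tilde F_{[c+1,t]}' .$$

Call $t$ *old* if $\tilde f_t$ is in the span of $\tilde f_{c+1},\dots,\tilde f_{t-1}$, and *new* otherwise. For old $t$, let $\sigma_t\in[c+1,t]$ be the largest $s$ such that $\tilde f_t$ is in the span of $\tilde f_s,\dots,\tilde f_{t-1}$. The empty span is $\{0\}$. There are finitely many patterns of these labels, so we fix one. The restrictions at step $t$ are as follows.

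- If $t$ is old, then $\pi_t\in\operatorname{span}(\pi_{\sigma_t},\dots,\pi_{t-1})$, a subspace of codimension at least $\sigma_t-c(t)$. Also, $\tilde d_t$ is determined by the vanishing of the last generalized Schur complement of $\Omega$.
- If $t\ge r+2$ is new, the $r$ vectors $\tilde f_{c+1},\dots,\tilde f_{t-1}$ are dependent. So $\Omega_{[c+1,t-1]}$ is singular, and each $\eta$ in its kernel satisfies $\operatorname{Cov}(\eta'u_{[c+1,t-1]},u_t)=0$. This confines $\pi_t$ to a proper subspace.
- If $t\le r+1$ is new, we impose nothing.

Each subspace depends only on $(a,\tilde d_2,\dots,\tilde d_{t-1})$ and $f_2,\dots,f_{t-1}$.

Let $\mathcal Z_t$ be the semialgebraic set of $(a,\tilde d_2,\dots,\tilde d_t)$, with $a\ne\alpha$, that satisfy the restrictions through step $t$. Put $\mathcal Z_1=\mathbb R\setminus\{\alpha\}$. By (∗) and Lemma 1, given the past, almost every $f_t$ satisfies
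$$\dim\mathcal Z_t\le\dim\mathcal Z_{t-1}+\begin{cases}-(\sigma_t-c(t)),&t\text{ old},\\ 0,&t\text{ new and }t\ge r+2,\\ 1,&t\text{ new and }t\le r+1.\end{cases}$$
These conditions are semialgebraic in the factors and the cohort parameters, so the events are measurable. By Fubini's theorem, they hold almost surely for all $t$.

*Step 3: adding up.* Assign each $t\ge r+2$ to an old period as follows. If $t$ is old, assign it to itself. If $t$ is new, then $\tilde f_{t-r},\dots,\tilde f_{t-1}$ are dependent. Some $t'\in[t-r,t-1]$ is therefore old with $\sigma_{t'}\ge t-r$, and we assign $t$ to it.

All periods assigned to a given $t'$ lie in $[c(t')+r+1,\ \sigma_{t'}+r]$. There are at most $\sigma_{t'}-c(t')$ of them. Hence
$$\sum_{t'\text{ old}}\big(\sigma_{t'}-c(t')\big)\ge T-r-1,$$
and
$$\dim\mathcal Z_T\le1+r-(T-r-1)=2r+2-T<0 .$$
Thus $\mathcal Z_T$ is almost surely empty for every pattern. ∎

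## 5 Concluding remarks

The length of a survey and the time for which each unit is followed play different roles in model (1). For cohorts from one population, Theorem 1 says exactly which collections of spells deliver almost sure global identification from second moments. In a rotating panel, each unit needs to be seen only $r+2$ times, and the remaining information comes from the periods that cohorts share.

Three cases lie outside our results. Spells with gaps, such as the 4-8-4 pattern of the Current Population Survey, do not have the interval structure used here. An additive individual effect is a constant factor and so violates A4. Finally, for heterogeneous cohorts we have treated the shortest possible rotation, and we do not have a counting rule for arbitrary spells.

## Appendix A. Proofs of main results

### Proof of Proposition 1

There are finitely many intervals, so fix one and relabel it $[1,t]$. Discard the null set on which some $r$ rows of $G$ are dependent.

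Suppose that the conclusion fails. Let $j\le t-1$ be the least index such that the first $j$ rows of $[G,\tilde G]$ are dependent. Let $z$ be their linear relation, normalized by $z_j=1$ and extended by zeros. Then $h=j-r\ge1$.

Multiplying (3) by $z$ gives $Kz=\tilde Kz$ on $[1,t]$. Since $z$ vanishes after $j$,
$$(Kz)_{j+1}=\alpha(Kz)_j,\qquad(\tilde Kz)_{j+1}=a(\tilde Kz)_j .$$
As $a\ne\alpha$, it follows that $(Kz)_j=0$.

From now on, matrices and vectors are restricted to $[1,j]$, and $g_{j+1}$ is treated separately. If $h=1$, the square matrix $[G,Ke_j]$ has $z$ in its left kernel. Since $Ke_j\ne0$, this confines $G$ to a null set. We may therefore assume $h\ge2$.

*Step 1: the possible triples $(a,\tilde v,z)$.* Let $\Xi$ be the set of $\xi=(a,\tilde v,z)$ with
$$z_j=1,\qquad (Kz)_j=0,\qquad \tilde Kz=Kz .$$
We claim that $\dim\Xi\le j-1$.

Write $\tilde K=\Gamma_a\tilde D\Gamma_a'$ and $\zeta=\Gamma_a'z$. The three conditions become
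$$\zeta_j=1,\qquad e_j'KB_a'\zeta=0,\qquad\tilde D\zeta=B_aKB_a'\zeta .$$
Fix the set $S\subseteq[1,j-1]$ on which $\zeta$ vanishes. Then $(a,\zeta)$ lies in an affine space of dimension $j-|S|$. The polynomial $e_j'KB_a'\zeta$ is nonzero on that space, because it equals $K_{jj}>0$ at $(0,e_j)$. So $(a,\zeta)$ ranges over a set of dimension at most $j-|S|-1$. The third condition determines $\tilde d_s$ for $s\notin S$, leaving at most $|S|$ further parameters. This proves the claim.

*Step 2: the possible $G$, given $\xi$.* Let $\rho\le r$ be the rank of $\tilde G$, and write $\tilde G\tilde G'=HH'$ with $H$ of size $j\times\rho$ and rank $\rho$. Let $P$ consist of the first $j-1$ rows of $[G,H]$. It has full row rank by the choice of $j$, and the last row of $[G,H]$ is determined by $P$ and $z$. Moreover,
$$P\operatorname{diag}(I_r,-I_\rho)P'=(\tilde K-K)_{[1,j-1]} .$$
The left side is a submersion into the symmetric matrices at every $P$ of full row rank. The pairs $(G,H)$ therefore form a set of dimension at most $(j-1)(r+\rho)-\binom j2$.

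The orthogonal group of order $\rho$, which has dimension $\binom\rho2$, acts freely on these pairs by rotating $H$, and it leaves $G$ fixed. By Lemma 1, the possible $G$ form a set of dimension at most
$$(j-1)(r+\rho)-\binom j2-\binom\rho2=jr-r-\binom{j-\rho}2\le jr-r-\binom h2 .$$

*Step 3: the possible $g_{j+1}$, given $\xi$ and $G$.* The subspace $N=\ker(K+GG'-\tilde K)=\ker\tilde G'$ is now determined. It has dimension at least $h$, and it meets $\ker G'$ exactly in the line through $z$. Column $j+1$ of (3) gives
$$\eta'G\,g_{j+1}=\sum_{s\le j}\eta_s\big(a^{j+1-s}\tilde v_s-\alpha^{j+1-s}v_s\big)\qquad\text{for all }\eta\in N .$$
These include at least $h-1$ independent affine equations in $g_{j+1}$.

By Lemma 1 and the three steps, the exceptional values of $(g_1,\dots,g_{j+1})$ have dimension at most
$$(j-1)+\Big(jr-r-\binom h2\Big)+(r-h+1)=(j+1)r-\binom h2<(j+1)r .$$
A finite union over $j$ and $\rho$ completes the proof. ∎

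### Proof of Proposition 3

Let $\mathcal L$ be the family of long observed intervals. The *core* of $[s,s']\in\mathcal L$ is $[s'-r,\,s+r]$.

Call a symmetric matrix $\omega$ a *stress* at $(a,G)$ if it is supported on observed entries and
$$\omega G=0,\qquad \operatorname{tr}\big(\omega K(a,\dot v)\big)=0\quad\text{for all }\dot v\in\mathbb R^T .$$
The stresses are precisely the linear functionals that annihilate the derivative of $m$ with respect to $(v,G)$. They do not depend on $v$.

*Step 1: coordinates for stresses.* Call $G$ *regular* if any $r$ consecutive rows are independent. The left kernel of a regular $G$ has a basis given by the rows of a $(T-r)\times T$ matrix $R$ whose row $i$ is supported on $[i,i+r]$, with $R_{ii}R_{i,i+r}\ne0$. Conversely, every such $R$ comes from a regular $G$, since a vector in $\ker R$ is determined by any $r$ consecutive coordinates.

A symmetric $\omega$ satisfies $\omega G=0$ if and only if $\omega=R'MR$ for a unique symmetric $M$. Label the entry $M_{ij}$, $i\le j$, by the long interval $[i,j+r]$.

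Then $\omega$ is supported on observed entries if and only if $M$ is supported on $\mathcal L$. Sufficiency is immediate. For necessity, take a longest unobserved $[i,j+r]$ with $M_{ij}\ne0$. Every other term of $\omega_{i,j+r}$ is labeled by a larger interval and so vanishes. This leaves $\omega_{i,j+r}=R_{ii}M_{ij}R_{j,j+r}\ne0$, a contradiction.

*Step 2: stresses at $a=0$.* Here the trace condition says that
$$\omega_{tt}=\sum_{i,j}M_{ij}R_{it}R_{jt}=0\qquad\text{for all }t. \tag{7}$$
For $i\le j$, the monomial $R_{it}R_{jt}$ is present exactly when $t\in[j,i+r]$, which is the core of $[i,j+r]$.

Suppose that the cores of a subfamily $\mathcal L'\subseteq\mathcal L$ have distinct representatives. Take the equations (7) for these representatives, in the unknowns labeled by $\mathcal L'$. Their determinant is a nonzero polynomial in $R$. Indeed, the representatives supply a nonzero term, and distinct terms cannot cancel: the variables with second index $t$ reveal which pair $\{i,j\}$ is matched with $t$.

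Hence there is a regular $G$ such that no nonzero stress at $(0,G)$ has $M$ supported on $\mathcal L'$.

*Step 3: part 1.* If $\nu=0$, Lemma 3 in Appendix B allows $\mathcal L'=\mathcal L$. The derivative then has full row rank at some $(0,G)$, and by continuity at $(a_0,G)$ for some $a_0\ne0$.

For $a\ne0$, put $\tau=a/a_0$ and $\Lambda=\operatorname{diag}(\tau,\dots,\tau^T)$. Then $\Lambda K(a_0,v)\Lambda=K(a,\Lambda^2v)$, so the derivative has full row rank at $(a,\Lambda G)$. For each $a$, some maximal minor of the derivative is thus a nonzero polynomial in $G$. This proves part 1.

*Step 4: part 2.* Let $\nu=1$, and take $U_0$, $p$ and $E=[p,p+r+1]$ from Lemma 3. The interval $E$ labels $M_{p,p+1}$. By Step 2, there is a regular $G$ such that every nonzero stress at $(0,G)$ has $M_{p,p+1}\ne0$. These stresses form a space of dimension at most one.

This property is preserved by invertible column operations on $G$ and by rescaling its rows. No row of $G$ is zero, so we may take $G=[\mathbf 1,G_0]$.

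For small $b>0$, put $G(b)=[\mathbf 1-x,G_0]$ with $x=(b,\dots,b^T)'$. This matrix is regular, and by semicontinuity of rank the stresses at $(b,G(b))$ have dimension at most one.

They include a nonzero stress $\omega(b)$ supported on $U_0\times U_0$. To see this, let $M$ range over the $|U_0|+1$ coordinates labeled by members of $\mathcal L$ inside $U_0$. The trace condition then involves only $\dot v_{U_0}$, so it imposes at most $|U_0|$ equations.

Normalize $\omega(b)$ to unit length, and let $b\to0$ along a sequence on which it converges. The limit $\omega=R'MR$ is a nonzero stress at $(0,G)$ supported on $U_0\times U_0$, so $M_{ij}=0$ for $i<p$. From $0=\omega_{pp}=R_{pp}^2M_{pp}$ we get $M_{pp}=0$. Therefore
$$\omega_{p,p+1}=R_{pp}M_{p,p+1}R_{p+1,p+1}\ne0 .$$

At $(a,v)=(b,x)$, the derivative of $K(a,v)_{st}$ with respect to $a$ is $(t-s)b^{t-1}$ for $s<t$, and zero for $s=t$. Among pairs in $U_0$, the lowest power of $b$ occurs only at $(p,p+1)$. Along the sequence,
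$$\operatorname{tr}\big(\omega(b)\,\partial_aK\big)=2b^p\big(\omega_{p,p+1}+o(1)\big),$$
which is eventually nonzero. For such $b$, no nonzero functional annihilates the derivative of $m$ with respect to $(a,v,G)$. ∎

## Appendix B. Additional results

**Lemma 3.**

1. *If $\nu=0$, the cores of the members of $\mathcal L$ have distinct representatives.*
2. *If $\nu=1$, there is an interval $U_0$ with first period $p$ and $L(U_0)=|U_0|+1$, such that $E=[p,p+r+1]$ belongs to $\mathcal L$ and the cores of the members of $\mathcal L\setminus\{E\}$ have distinct representatives.*

*Proof.* An observed interval of $2r+2$ periods would give $\nu\ge\binom{r+3}2-(2r+2)\ge2$. So there is none, and all cores are nonempty.

Say that a set of periods $V$ *counts* a member of $\mathcal L$ if it contains that member's core. Let $\phi(V)$ be the number of members counted, minus $|V|$. Call $V$ *closed* if it contains every member that it counts. For closed $V$ we have $\phi(V)=L(V)-|V|\le\nu$.

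If $V$ is not closed, it counts some $[s,s']\not\subseteq V$. On one side of the core, take the period $t\in[s,s']\setminus V$ nearest to the core. We call the addition of $t$ to $V$ an *extension*.

- If $t$ is on the left, the extension newly counts $[s,t+r]$, whose core is $[t,s+r]$.
- If $t$ is on the right, it newly counts $[t-r,s']$, whose core is $[s'-r,t]$.

An extension therefore never lowers $\phi$. Extending until the set is closed shows that $\phi(V)\le\nu$ for every $V$. Lemma 2 gives part 1.

Now let $\nu=1$. Since $L(U\cup U')+L(U\cap U')\ge L(U)+L(U')$, the intersection of two maximizers of $L(U)-|U|$ is a maximizer. Let $U_0$ be the smallest maximizer. It is an interval, because $L(U)-|U|$ is additive over the maximal intervals of $U$.

Removing the first period $p$ of $U_0$ lowers the value, so at least two members of $\mathcal L$ inside $U_0$ start at $p$. Hence $E\in\mathcal L$ and $E\subseteq U_0$. The core of $E$ is $[p+1,p+r]$.

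Suppose that Hall's condition fails for $\mathcal L\setminus\{E\}$. Since $\phi\le1$, some $V$ has $\phi(V)=1$ and does not count $E$. Choose such a $V$ maximal under inclusion. It is not closed, since otherwise it would be a maximizer and contain $U_0$.

By maximality, every extension of $V$ newly counts $E$. Since $\phi\le1$, it newly counts nothing else. Consider an extension on the left, arising from $[s,s']$. Then $[s,t+r]=E$, so $s=p$, $t=p+1$ and $s'>p+r+1$. The period $p+r+1$ lies in $[s,s']$, immediately to the right of its core. There are two cases.

- If $p+r+1\notin V$, adding it is an extension that does not count $E$, because $p+1$ is still missing.
- If $p+r+1\in V$, adding $t=p+1$ newly counts $[p+1,p+r+1]$ as well as $E$.

Both are contradictions. An extension on the right is the mirror image, with $t=p+r$ and with the period $p$ in place of $p+r+1$. Hall's condition therefore holds, which proves part 2. ∎
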